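# Worst case complexity of linesearch-type derivative-free algorithms with vanishing sufficient decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linesearch Algorithm Model (LAM) of Brilli, Kimiaei, Liuzzi and Lucidi comes with two extrapolation rules, called standard and new. The known complexity bounds do not separate them, and grow like $1/\gamma$ as the sufficient decrease parameter $\gamma$ tends to zero. We show that the two rules differ in this limit. On smooth strongly convex functions, the new rule converges linearly at a rate independent of $\gamma$, even for $\gamma=0$. On the same class, in a fixed dimension, the standard rule can need $\gamma^{-a}$ iterations for any prescribed $a<1$, and can fail to converge when $\gamma=0$. The failure has an arithmetic cause: it cannot occur when the three stepsize parameters are integer powers of one real number. The proof of this last fact also removes the lattice requirements of pattern search for strongly convex and for real analytic objectives.

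**AMS classification:** 90C56

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{P}$$
where $f$ is smooth and only its values are available.

A directional derivative-free method needs a mechanism that drives its stepsizes to zero [7, 12]. One option is to accept any decrease of $f$ and restrict the trial points. They can be confined to a rational lattice [15], to grids that are changed only at certain iterations [5], or to a region away from earlier points [2]. Audet [1] showed that the rationality requirements of pattern search cannot be dropped in general. The other option is to require a decrease of $\gamma\alpha^2$ from a step of length $\alpha$. This gives $\mathcal O(\epsilon^{-2})$ complexity bounds for direct search [16].

Linesearch-type methods [9, 14] take the second option. Brilli, Kimiaei, Liuzzi and Lucidi [4] proved an $\mathcal O(\epsilon^{-2})$ bound for a model, LAM, in which the coordinate stepsizes are coupled through a parameter $c$. They considered a standard extrapolation rule, which compares each trial point with the starting point of the linesearch. They also proposed a new rule, which compares consecutive trial points. Their bounds have the same order for both rules, and are proportional to $1/\gamma$ for small $\gamma$. The later analyses of bound-constrained, noisy and multi-objective problems [3, 6, 13] also rely on sufficient decrease.

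Since $\gamma$ is meant to be small, it is natural to ask whether the factor $1/\gamma$ is real, and whether the new rule has a provable advantage. To our knowledge, neither question has been studied. Let $\theta$ be the contraction factor of LAM and $1/\delta$ its expansion factor. We prove the following.

1. For all $c,\theta,\delta$, the new LAM has complexity bounds independent of $\gamma$ when $f$ is strongly convex in each variable separately. The bound is $\mathcal O(\log(1/\epsilon))$ when $f$ is strongly convex.
2. If $c,\theta,\delta$ are integer powers of one real number, both versions have bounds independent of $\gamma$ on strongly convex functions and on analytic functions with bounded level sets. The iterates need not lie on a lattice.
3. For almost all $(\theta,\delta)$ and all $c\le\theta\delta$, the exponent in the factor $1/\gamma$ cannot be improved for the standard LAM, even on strongly convex functions. The same holds if $\theta=\delta$ and $c\le\delta^2$ is not a rational power of $\delta$.

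For example, take $\theta=\delta=1/2$ and $\gamma=0$. The standard LAM minimizes every smooth strongly convex function if $c=1/8$, but not if $c=1/10$. The new LAM succeeds in both cases.

Section 2 recalls the algorithms. Sections 3, 4 and 5 prove the three results in this order, and Section 6 lists what remains open.

## 2. Linesearch-type algorithms

Let $\gamma\in[0,1]$. We say that $z$ *improves on* $y$ if
$$f(z)<f(y)\qquad\text{and}\qquad f(z)\le f(y)-\gamma\|z-y\|^2 .$$
For $\gamma>0$ the schemes below are those of [4]. For $\gamma=0$ they only compare function values.

> **Linesearch Algorithm Model (LAM)**
>
> **Data.** $c,\theta,\delta\in(0,1)$, $x_0\in\mathbb R^n$, and $\tilde\alpha_0^i>0$, $d_0^i=e_i$ for $i=1,\dots,n$.
>
> **For** $k=0,1,\dots$, set $M_k=\max_j\tilde\alpha_k^j$ and $y_k^1=x_k$, and for $i=1,\dots,n$:
>
> 1. Set $\bar\alpha_k^i=\max\{\tilde\alpha_k^i,\,cM_k\}$.
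> 2. Compute $(\alpha_k^i,d_{k+1}^i)$ by DF-Linesearch$(\bar\alpha_k^i,y_k^i,d_k^i)$.
> 3. Set $\tilde\alpha_{k+1}^i=\theta\bar\alpha_k^i$ if $\alpha_k^i=0$, and $\tilde\alpha_{k+1}^i=\alpha_k^i$ otherwise.
> 4. Set $y_k^{i+1}=y_k^i+\alpha_k^id_{k+1}^i$.
>
> Then set $x_{k+1}=y_k^{n+1}$.

> **DF-Linesearch$(\bar\alpha,y,d)$**
>
> 1. Set $\alpha=\bar\alpha$. If $y+\alpha d$ improves on $y$, go to Step 3.
> 2. If $y-\alpha d$ improves on $y$, replace $d$ by $-d$. Otherwise return $(0,d)$.
> 3. *Standard rule:* while $y+(\alpha/\delta)d$ improves on $y$, replace $\alpha$ by $\alpha/\delta$.
>
>    *New rule:* while $y+(\alpha/\delta)d$ improves on $y+\alpha d$, replace $\alpha$ by $\alpha/\delta$.
> 4. Return $(\alpha,d)$.

A linesearch *fails* if it returns $\alpha=0$, and makes a *move* otherwise. It *extrapolates* if Step 3 increases $\alpha$. We call $\tilde\alpha_k^i$ the stored stepsize and $\bar\alpha_k^i$ the tentative one. We write
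$$N_\gamma(\epsilon)=\inf\{k:\|\nabla f(x_k)\|\le\epsilon\}.$$

The following assumption holds throughout.

**Assumption 2.1.** The gradient of $f$ is Lipschitz continuous on bounded sets, and $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

Fix $D\ge\operatorname{diam}\mathcal L$ and $\Delta\ge f(x_0)-\min f$, and put $\bar M=\max\{M_0,D\}$. Accepted points lie in $\mathcal L$, so every linesearch terminates and $M_k\le\bar M$. Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing all points within distance $\bar M/\delta$ of $\mathcal L$.

The next bound is [4, Proposition 3.2]. We include a proof to cover $\gamma=0$.

**Proposition 2.2.** *For both rules and all $k$,*
$$\|\nabla f(x_k)\|\le c_1M_{k+1},\qquad c_1=\frac{\sqrt n\,\bigl(1+L(1+\sqrt n)\bigr)}{\min\{\theta,\delta\}}.$$

*Proof.* The $i$-th linesearch only tests points within distance $\rho=M_{k+1}/\min\{\theta,\delta\}$ of $y_k^i$. If it fails, apply the mean value theorem to the two rejected comparisons. Otherwise, apply it to the accepted step and to the last rejected comparison.

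In both cases we find two points within distance $\rho$ of $y_k^i$, with $\partial_if\ge-\gamma\rho$ at one and $\partial_if\le\gamma\rho$ at the other. Since $\|y_k^i-x_k\|\le\sqrt n\,\rho$, we get $|\partial_if(x_k)|\le(\gamma+L(1+\sqrt n))\rho$. ∎

## 3. Complexity bounds for the new LAM

Under the new rule, an extrapolation produces three collinear points with decreasing values. Curvature along the line then forces a sufficient decrease, whether or not the algorithm asks for one. Convexity in each variable plays a related role for the Gauss–Seidel method [10]. Between extrapolations we count grid points, as in [15].

**Proposition 3.1.** *Suppose that $f$ is $\mu$-strongly convex on every line parallel to a coordinate axis. For $0<\sigma\le\bar M$, put*
$$E=\frac{2\Delta}{\mu\delta c^2\sigma^2},\qquad \Lambda=1+\frac{\log(\bar M/(c\sigma))}{\log(1/\max\{\theta,c\})}.$$
*Then, for every $\gamma\in[0,1]$, the new LAM satisfies*
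$$\bigl|\{k:M_{k+1}>\sigma\}\bigr|\le E+(E+1)\,n^2\Lambda^2\Bigl(1+\frac{D}{c\sigma}\Bigr)^n.\tag{1}$$

*Proof.* Suppose that a linesearch extrapolates and returns $(\alpha,d)$, and let $\varphi(t)=f(y+td)$. The new rule and strong convexity give
$$\varphi(\alpha)<\varphi(\delta\alpha)\le(1-\delta)\varphi(0)+\delta\varphi(\alpha)-\tfrac{\mu}{2}\delta(1-\delta)\alpha^2 .$$
Hence $\varphi(0)-\varphi(\alpha)\ge\mu\delta\alpha^2/2$. Call an iteration *expanding* if one of its linesearches extrapolates and returns a step larger than $c\sigma$. There are at most $E$ expanding iterations.

Let $K_\sigma=\{k:M_{k+1}>\sigma\}$, and let $k\in K_\sigma$ be non-expanding. The linesearch that determines $M_{k+1}$ did not extrapolate, so $M_k\ge M_{k+1}>\sigma$. Thus all tentative stepsizes exceed $c\sigma$, and no linesearch of iteration $k$ extrapolates. Moreover, either $k=0$ or $k-1\in K_\sigma$. Therefore the non-expanding elements of $K_\sigma$ form at most $E+1$ intervals of consecutive indices.

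Consider one such interval, starting at $k_0$. Along it, each $\bar\alpha_k^i$ is nonincreasing and lies in $(c\sigma,\bar M]$. It also has the form $\bar\alpha_{k_0}^j\theta^ac^b$ with integers $a,b\ge0$, so it takes at most $n\Lambda^2$ values. The interval therefore splits into at most $n^2\Lambda^2$ subintervals on which the vector $\bar\alpha_k$ is constant.

On each subinterval, the iterates lie on a rectangular grid with spacings larger than $c\sigma$. They are distinct, because every move decreases $f$ and an iteration without moves multiplies $\max_i\bar\alpha_k^i$ by $\theta$. The grid has at most $(1+D/(c\sigma))^n$ points in $\mathcal L$, and (1) follows. ∎

**Corollary 3.2.** *The following statements hold for the new LAM, with constants independent of $\gamma\in[0,1]$.*

*(i) Under the hypothesis of Proposition 3.1, at most $\mathcal O(\epsilon^{-n-2}\log^2(1/\epsilon))$ iterates have $\|\nabla f(x_k)\|>\epsilon$. In particular, $\nabla f(x_k)\to0$.*

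*(ii) If $f$ is $\mu$-strongly convex, there is an integer $T=T(n,L,\mu,c,\theta,\delta)$ such that*
$$\|\nabla f(x_k)\|\le c_1\,2^{-\lfloor k/T\rfloor}\max\bigl\{M_0,\sqrt{8\Delta/\mu}\bigr\}.$$

*Proof.* For (i), take $\sigma=\epsilon/c_1$ and use Proposition 2.2.

For (ii), let
$$R_k=\max\bigl\{M_k,\sqrt{8(f(x_k)-\min f)/\mu}\bigr\}.$$
The level set of $x_k$ has diameter at most $R_k$, so $R_{k+1}\le R_k$. Apply Proposition 3.1 from iteration $k$ onward, with
$$D=\bar M=R_k,\qquad \Delta=\mu R_k^2/8,\qquad \sigma=\mu R_k/(4c_1).$$
The right-hand side of (1) does not depend on $R_k$. Hence, for a suitable constant $T$, some $j\in[k,k+T-1]$ has $M_{j+1}\le\sigma\le R_k/2$. For this $j$,
$$\sqrt{8(f(x_j)-\min f)/\mu}\le 2\|\nabla f(x_j)\|/\mu\le R_k/2 .$$
Thus $R_{k+T}\le R_k/2$, and Proposition 2.2 gives the claim. ∎

## 4. Convergence analysis for commensurable parameters

The standard rule can jump across a valley and land at almost the same height, so the argument of Section 3 does not apply to it. We use recurrence instead.

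Birkhoff's recurrence theorem states that, for a continuous map $\mathcal T$ of a nonempty compact metric space into itself, there are a point $\zeta$ and positive integers $m_j$ with $\mathcal T^{m_j}\zeta\to\zeta$. Using it to find translated copies of a pattern is a classical idea in Ramsey theory [8].

Let $S\subset\mathbb R^n\times(0,\infty)$ be finite, and let $I\subset(0,\infty)$ be a compact interval. A *descent walk* is a sequence of pairs $(z_k,\alpha_k)\in\mathcal L\times I$ such that
$$z_{k+1}=z_k+\alpha_kp_k,\qquad \alpha_{k+1}=\tau_k\alpha_k,\qquad s_k=(p_k,\tau_k)\in S,\tag{2}$$
and $f(z_{k+1})<f(z_k)$.

**Proposition 4.1.** *Suppose that $f$ is strongly convex, or real analytic on $\mathbb R^n$. For given $S$ and $I$, the lengths of the descent walks are bounded.*

*Proof.* Suppose not. A descent walk of length $N^2$ contains one of length $N$ along which $f$ decreases by at most $\Delta/N$. Let $X\subset(\mathcal L\times I\times S)^{\mathbb N}$ be the set of termwise limits of descent walks whose lengths tend to infinity and whose total decreases tend to zero. Diagonal arguments show that $X$ is nonempty and closed. The shift maps $X$ into itself.

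Let $(z_k,\alpha_k,s_k)_{k\ge0}$ be a recurrent point of the shift on $X$. It satisfies (2), and $f$ is constant on $O=\{z_k:k\ge0\}$. Moreover,
$$z_m\ne z_0\qquad\text{for all }m\ge1.\tag{3}$$
Indeed, $(z_m-z_0)/\alpha_0$ depends only on the word $s_0\cdots s_{m-1}$. This word occurs in a descent walk, and a descent walk never returns to a point.

By recurrence, there are $m_j\ge1$ such that $(z_{m_j},\alpha_{m_j})\to(z_0,\alpha_0)$ and $s_{k+m_j}=s_k$ for $k<j$. Put $b_j=z_{m_j}-z_0$ and $\lambda_j=\alpha_{m_j}/\alpha_0-1$. Then (2) gives
$$z_{k+m_j}-z_k=b_j+\lambda_j(z_k-z_0)\qquad(k\le j).$$
The numbers $\varepsilon_j=\|b_j\|+|\lambda_j|$ tend to zero, and they are positive by (3). Passing to a subsequence, assume that $(b_j,\lambda_j)/\varepsilon_j\to(b,\lambda)\ne0$. With $V(z)=b+\lambda(z-z_0)$, we have for each fixed $k$
$$z_{k+m_j}=z_k+\varepsilon_jV(z_k)+o(\varepsilon_j).\tag{4}$$
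Both $z_k$ and $z_{k+m_j}$ belong to $O$. Consequently,
$$\phi\in C^1\text{ is constant on }O\quad\Longrightarrow\quad\nabla\phi^TV=0\text{ on }O.\tag{5}$$
Since $z_1\neq z_0$, we can choose $k\in\{0,1\}$ such that $z=z_k$ has $V(z)\ne0$.

*Analytic case.* Apply (5) to $f$, then to $\nabla f^TV$, and so on. It follows that all derivatives of $f$ along the integral curve of $V$ through $z$ vanish at $z$. By analyticity, $f$ is constant on this curve. The curve is a line or a half-line, which contradicts the boundedness of $\mathcal L$.

*Strongly convex case.* Let $\mu$ be the modulus and let $z'=z_{k+m_j}$. By (5),
$$0=\nabla f(z')^TV(z')-\nabla f(z)^TV(z)=\bigl(\nabla f(z')-\nabla f(z)\bigr)^TV(z')+\lambda\nabla f(z)^T(z'-z).$$
The last term is $o(\varepsilon_j)$ by (4) and (5). Also, $V(z')=(z'-z)/\varepsilon_j+o(1)$. Strong convexity and the Lipschitz continuity of $\nabla f$ then show that the other term is at least $\varepsilon_j\mu\|V(z)\|^2-o(\varepsilon_j)$. This is a contradiction for large $j$. ∎

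We call $c,\theta,\delta$ *commensurable* if they are integer powers of one real number $\tau\in(0,1)$. This does not put the iterates on a lattice. The number $\tau$ may be irrational, and the coupling can pass unrelated initial stepsizes from one coordinate to another.

**Corollary 4.2.** *Let $f$ be as in Proposition 4.1, and let $c,\theta,\delta$ be commensurable. For both rules, all initial stepsizes and all $\epsilon>0$,*
$$\sup_{\gamma\in[0,1]}N_\gamma(\epsilon)<\infty .$$

*Proof.* Let $\sigma=\epsilon/c_1$. For $1\le k<N_\gamma(\epsilon)$, Proposition 2.2 gives $M_k>\sigma$. The moves in these iterations have lengths in the finite set
$$\{\tilde\alpha_0^j\tau^m:1\le j\le n,\ m\in\mathbb Z\}\cap[c\sigma,D].$$
They form a descent walk with $I=\{1\}$ and with $S$ independent of $\gamma$, so their number is bounded. An iteration without moves multiplies $M_k\in(\sigma,\bar M]$ by $\theta$. Hence the number of consecutive iterations without moves is also bounded. ∎

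Proposition 4.1 also applies to direct search with simple decrease. Fix a finite set $\mathcal D$ of nonzero vectors and a finite set of positive factors. Each iteration does one of two things:

- It moves to a point $x_k+\alpha_kd$, $d\in\mathcal D$, with a smaller value of $f$, and multiplies $\alpha_k$ by a factor at least one.
- It finds no such point along a positive spanning subset of $\mathcal D$, and multiplies $\alpha_k$ by a factor less than one.

No rationality condition is placed on the directions or the factors.

**Corollary 4.3.** *If $f$ is as in Proposition 4.1, this direct search method satisfies $\liminf_k\|\nabla f(x_k)\|=0$.*

*Proof.* The stepsizes are bounded above, because they increase only after a move within $\mathcal L$. Suppose that they are bounded away from zero. Then successful iterations occur with bounded gaps. Merging each of them with the unsuccessful iterations that follow it gives an infinite descent walk, which is impossible.

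Hence $\alpha_k\to0$ along a subsequence of unsuccessful iterations. We may assume that, along it, the positive spanning set is fixed and $x_k\to\bar x$. Then $\nabla f(\bar x)^Td\ge0$ for every $d$ in that set, so $\nabla f(\bar x)=0$. ∎

## 5. Lower bounds for the standard LAM

**Assumption 5.1.** We have $c\le\theta\delta$, and one of the following holds:

- (I) $\omega=\log\theta/\log\delta$ is irrational;
- (II) $\theta=\delta$, and $\omega=\log c/\log\delta$ is irrational.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds, and let $\nu\ge2$ be an integer. There are a dimension $n$, initial data $x_0,\tilde\alpha_0$, and positive constants $\mu,L,\Delta,\kappa$ with the following property. Let $\mathcal F$ be the class of $C^\infty$ functions whose Hessians have all eigenvalues in $[\mu,L]$ and which satisfy $f(x_0)-\min f\le\Delta$. For the standard LAM:*

*(i) There is $f\in\mathcal F$ such that $N_0(\mu/2)=\infty$, and $N_\gamma(\mu/2)\to\infty$ as $\gamma\downarrow0$.*

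*(ii) There are arbitrarily small $\gamma>0$ such that*
$$\sup_{f\in\mathcal F}N_\gamma(\mu/2)\ge\kappa\,\gamma^{-\nu/(\nu+2)}.$$

By [4, Proposition 4.1], the supremum in (ii) is $\mathcal O(1/\gamma)$. For the new LAM it is $\mathcal O(1)$, by Corollary 3.2.

The proof has three parts. We first prescribe a bounded run that obeys the stepsize rules and never repeats a point. We then place the run on a level surface of a strongly convex function. Finally, we perturb this function so that the algorithm follows the run.

### 5.1. The prescribed run

We write $x=(\xi,w)$. The *working variables* $\xi$ carry stepsizes that take infinitely many values. The *control variables* $w$ take two values each, and record which step of the construction is being performed.

**Working variables.** For $m\ge1$ let $v_m=\delta^{\{m\omega\}}$, where $\{\cdot\}$ is the fractional part. These numbers are distinct and lie in $(\delta,1)$.

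The working variables come in pairs, each consisting of a *holder* and a *spare*. Each pair has a count $m$. While the pair is *idle*, its holder moves in every iteration, alternating between $v_m$ and $2v_m$. Its spare stays at $0$, with failing linesearches.

An *advance* raises the count to $m+1$. It starts with the holder at $v_m$ and takes three iterations:

| | first | second | third |
|---|---|---|---|
| Case (I) | holder moves to $0$ | holder fails | holder moves to $v_{m+1}$ |
| Case (II) | holder moves to $0$ | holder moves to $v_m/\delta$ | holder moves to $0$, spare moves to $v_{m+1}$ |

The spare fails whenever no move is listed for it. In Case (II), the two variables exchange roles after the advance.

There are $2\nu$ groups $G_{r,\lambda}$, with $1\le r\le\nu$ and $\lambda\in\{1,2\}$. Each group has three pairs, so $\xi\in\mathbb R^{12\nu}$.

The run is divided into *stages*. At the start of a stage, all pairs in $G_{r,\lambda}$ have count $\lambda a_r$, where initially $a_1=\dots=a_\nu=1$. A stage of type $r$ raises $a_r$ by one. To do so, it advances each pair of $G_{r,1}$ once and each pair of $G_{r,2}$ twice. These nine advances are made one at a time, with all other pairs idle.

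Fix an integer $J$ with $\delta^{J-1}\le c$. Before each advance, all pairs are idle for $J$ or $J+1$ iterations, so that the relevant holder is at $v_m$. The first stage has type 1, and the later types will be chosen in Section 5.3. Stages have bounded length.

During a stage, put $u_r=v_{a_r}$, using the value of $a_r$ at the start of the stage. The counts in $G_{r,\lambda}$ are $\lambda a_r+j$ with $0\le j\le2$, and
$$v_{\lambda a_r+j}=u_r^\lambda\,\delta^{\,j\omega-\lfloor\lambda\{a_r\omega\}+j\omega\rfloor}.$$
Hence, at all times,
$$\xi_i=C_i\,u_r^\lambda\qquad(i\in G_{r,\lambda}),\tag{6}$$
where the coefficient vector $C$ belongs to a fixed finite set.

The *symbol* $\pi_k$ of iteration $k$ consists of its position within its stage and of the coefficient vectors at its start and end. Only finitely many symbols are possible.

**Control variables.** There are two *banks* of bits, numbered 0 and 1, each large enough to encode a triple of symbols. Their bits take values in $\{0,s\}$, where $s=c$ in Case (I) and $s=1$ in Case (II). In iteration $k$:

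- bank $k\bmod2$ is set to the code of $(\pi_k,\pi_{k+1},\pi_{k+2})$, each bit moving or failing as required;
- every bit of the other bank is flipped.

An iteration consists of $12\nu+2$ *blocks*: bank 0, bank 1, and then the working variables one by one. Immediately before each block we insert a *stamp*. This is a variable that starts at $0$ and flips between $0$ and $1$ in every iteration. This fixes $n$ and the order of the coordinates.

The holders start at $v_m$, and all other variables start at $0$. The initial stored stepsizes are $v_m$ for holders, $c$ for spares, $s$ for bank bits and $1$ for stamps.

The *visited points* of a block are the points occupied after the move of its stamp and before the move of the next stamp. A *tie* of the block is a point obtained by flipping a bank bit at the moment when that bit is prescribed to fail.

**Proposition 5.3.**

*(i) Under the stepsize updates of LAM, each prescribed move has length $\bar\alpha_k^i\delta^{-h}$ for an integer $h\ge0$. Each failing bank bit has $\bar\alpha_k^i=s$. All tentative stepsizes and move lengths lie in $[c,1/\delta]$.*

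*(ii) For $k\ge2$, the control part of a visited point or tie of block $j$ in iteration $k$ determines $j$ and $\pi_k$.*

*Proof.* (i) In Case (I), the stamps keep $M_k=1$. Bank bits therefore always have tentative stepsize $c$. A holder has tentative stepsize $v_m$, except after its failure, when it has $\theta v_m>\theta\delta\ge c$. Its next move has length
$$v_{m+1}=\theta v_m\delta^{-h},\qquad h=\lfloor\{m\omega\}+\omega\rfloor\ge0 .$$

In Case (II), we have $1\le M_k<1/\delta$, and so $cM_k<\delta$. The coupling therefore affects only spares. A bank bit never fails twice in a row. It thus has tentative stepsize $1$ when it fails, and $1$ or $\delta$ when it moves.

A failure replaces a stored stepsize $\tilde\alpha$ by at most $\max\{\delta\tilde\alpha,c\}$. After $J$ idle iterations, all spares therefore have stored stepsize at most $c$. In the third iteration of an advance, $M_k=v_m/\delta$, and the spare has tentative stepsize $cv_m/\delta$. Since $\omega\ge2$,
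$$v_{m+1}=(cv_m/\delta)\,\delta^{-h},\qquad h=\lfloor\{m\omega\}+\omega\rfloor-1\ge0 .$$
In both cases, all remaining moves have $h=0$ or $h=1$.

(ii) In block $j$, the first $j$ stamps have been flipped $k+1$ times and the others $k$ times. This determines $j$ and the parity of $k$.

Read bank 1 if $j=1$, and bank 0 otherwise. The bank being read is not modified in block $j$, either at visited points or at ties. It was last set in iteration $k$, $k-1$ or $k-2$, and may have been complemented once since then. The block index and the parity tell us which case applies, so we recover $\pi_k$. ∎

We discard iterations $0$, $1$ and $2$. The point and stored stepsizes that they produce are the initial data of Theorem 5.2. Let $Z$ consist of this point and all later visited points and ties.

In each block, every group contains a variable that is nonzero and is not searched in that block. Indeed, at most one of its three pairs is advancing, and at most one other contains the searched variable. Choose such a *reference* variable $i$ in each group $G_{r,\lambda}$, depending only on $(j,\pi_k)$, and put
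$$X_{r,\lambda}(\xi)=\xi_i/C_i .$$
By (6), $X_{r,\lambda}=u_r^\lambda$ at all visited points and ties of the block.

A point of $Z$ therefore determines $u=(u_1,\dots,u_\nu)$, and hence its stage. Its symbol then determines its iteration. Within a block, each variable moves at most once, and a tie differs from the visited points in a bit that does not move. Thus **no point is visited twice, and no tie is ever visited.**

### 5.2. A strongly convex function that is constant on the run

Each group $G_{r,2}$ advances twice as fast as $G_{r,1}$, so the reference variables lie on parabolas. These parabolas supply the curvature that we need.

**Proposition 5.4.** *There are $\mu,\eta>0$ and a $2\mu$-strongly convex function $f_0\in C^\infty(\mathbb R^n)$ with bounded Hessian, all independent of the stage types, such that:*

*(i) $f_0=0$ on $Z$;*

*(ii) $f_0\ge\eta$ at every trial point that the prescribed run must reject, other than the ties.*

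*Proof.* All visited and trial points lie in a ball $\|x\|\le R$, with $R$ independent of the stage types.

We use the following consequence of the Schur complement criterion twice. Suppose that a smooth function has a positive definite Hessian in some of its variables on a compact set. Then adding a large multiple of a strongly convex quadratic in the remaining variables makes the full Hessian positive definite on that set.

Fix $(j,\pi_k)$, and let $C$ and $C'$ be the coefficient vectors before and after the block. They differ at most in the searched variable. Define
$$\psi(\xi)=\sum_{r,\lambda}\ \sum_{i\in G_{r,\lambda}}\bigl(\xi_i-C_iX_{r,1}^\lambda\bigr)\bigl(\xi_i-C_i'X_{r,1}^\lambda\bigr)+K\sum_r\bigl(X_{r,1}^2-X_{r,2}\bigr).$$
By (6), $\psi$ vanishes at the visited points and ties of the block. If the block searches a working variable $i$ and this search fails, then $C_i=C_i'$. Since $i$ is not a reference,
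$$\psi(\xi\pm\bar\alpha e_i)=\bar\alpha^2\ge c^2.\tag{7}$$

The Hessian of $\psi$ in the variables other than the references of the groups $G_{r,1}$ is twice the identity. The term $K\sum_rX_{r,1}^2$ is a strongly convex quadratic in those references. For large $K$, each of the finitely many functions $\psi$ thus has a positive definite Hessian on $\|\xi\|\le R+1$.

The possible control parts are the vertices $y$ of a box $\prod_l[0,s_l]$. Proposition 5.3(ii) assigns a function $\psi_y$ to each vertex that can occur. Assign any one of these functions to the other vertices. Take a smooth partition of unity $(\chi_y)$ with $\chi_y\ge0$ and $\chi_y(y)=1$, and set
$$F(\xi,w)=\sum_y\chi_y(w)\psi_y(\xi)+K'\sum_lw_l(w_l-s_l).$$
Then $F=0$ on $Z$. For large $K'$, the Hessian of $F$ is positive definite on $\|x\|\le R+1$.

A failing bank bit has two trial points. One is a tie, and at the other $w_l(w_l-s_l)=2s^2$. Increasing $K'$, we ensure that $F\ge1$ at all points of the second kind.

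To extend $F$, take a smooth compactly supported function $\chi$ equal to $1$ on $\|x\|\le R+1$. Take also a smooth convex function $\beta$ that vanishes on $(-\infty,R^2]$ and has slope $1$ on $[(R+1)^2,\infty)$. For large $K''$, the function
$$f_0(x)=\chi(x)F(x)+K''\beta(\|x\|^2)$$
is strongly convex, has bounded Hessian, and equals $F$ on $\|x\|\le R$. Let $2\mu$ be a modulus of strong convexity for it.

It remains to consider a prescribed move from $z$ to $z+\alpha d$. The points to be rejected are $z-\bar\alpha d$ and $z+(\alpha/\delta)d$. Since $f_0$ vanishes at both ends of the move,
$$f_0(z+td)\ge\mu\,t(t-\alpha)\qquad\text{for }t\notin[0,\alpha].$$
As $\alpha\ge\bar\alpha\ge c$, this gives a uniform positive lower bound at both points. Together with (7) and the choice of $K'$, it proves (ii). ∎

### 5.3. Proof of Theorem 5.2

Let $f=f_0+g$, where $g\ge0$ is smooth and $\|\nabla^2g\|\le\mu$. Suppose that, on an initial part of the prescribed run:

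- (a) $g\le\eta$ at the visited points;
- (b) a move of length $\alpha$ decreases $g$ strictly, and by at least $\gamma\alpha^2$;
- (c) the value of $g$ at a tie is at least its value at the point from which the tie is tried.

Then $f\in\mathcal F$, with $L=\mu+\sup\|\nabla^2f_0\|$ and $\Delta=\eta-\min f_0$.

We claim that the standard LAM follows this part of the run. By (a), (c) and Proposition 5.4, it rejects every point that it is prescribed to reject. For a prescribed move from $z$ to $z+\alpha d$, convexity and (b) show that $z+td$ improves on $z$ for all $0<t\le\alpha$. By Proposition 5.3(i), the linesearch therefore reaches exactly the step $\alpha$, and it stops there. This proves the claim.

Each iteration begins with a unit move of a stamp, which decreases $f$. Since $f$ is $\mu$-strongly convex,
$$\|\nabla f(x_k)\|>\mu/2\tag{8}$$
for as long as the run is followed. It remains to choose the stage types and $g$.

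*Proof of (i).* Choose integers $1=q_1<q_2<\cdots$ with $\{q_j\omega\}\to0$. Use stages of types 1 and 2 to take $(a_1,a_2)$ along the staircase
$$(q_1,q_1)\to(q_2,q_1)\to(q_2,q_2)\to(q_3,q_2)\to\cdots .$$
Then $\max\{u_1,u_2\}<1$ in every stage, while $\max\{u_1,u_2\}\to1$.

Every point $z\in Z$ is isolated in $Z$. Otherwise, $z$ would be a limit of points from later and later stages. These points would eventually have the same control part as $z$, and hence the same functions $X_{r,1}$. Their vectors $u$ would converge to that of $z$, which is impossible.

Enumerate $Z$ as $z_2,z_3,\dots$. Choose smooth compactly supported functions $\phi_j\ge0$ that equal $1$ at $z_j$ and vanish on the rest of $Z$. Choose $\bar h_j\in(0,\eta]$ so that the derivatives of $\bar h_j\phi_j$ of orders $0,\dots,j$ have norm at most $\mu2^{-j}$. For any heights $0<h_j\le\bar h_j$, the function $g=\sum_jh_j\phi_j$ is smooth, and $\|\nabla^2g\|\le\mu$.

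Give each tie its maximal height $\bar h_j$. Choose the heights of the visited points in the order of the run. Each is taken positive, at most its own bound $\bar h_j$, smaller than the previous height, and smaller than the heights of the finitely many ties tried from that point.

Conditions (a)–(c) now hold on the whole run for $\gamma=0$. They also hold on any given finite part of it for all sufficiently small $\gamma>0$. Statement (i) follows from (8).

*Proof of (ii).* Let $q\ge2$ be the denominator of a continued fraction convergent of $\omega$. The best approximation property of convergents [11] gives
$$\operatorname{dist}(j\omega,\mathbb Z)>\frac1{2q}\qquad(0<j<q).\tag{9}$$
Choose the types of the first $q^\nu-1$ stages so that, after $t$ stages,
$$a_r=1+\lfloor t/q^{r-1}\rfloor-\lfloor t/q^r\rfloor\qquad(0\le t<q^\nu).$$
This is possible because exactly one of these numbers increases, by one, at each step. Restrict $Z$ to these stages. Below, $\kappa_1,\kappa_2,\kappa_3$ are positive constants independent of $q$.

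Let $t\ne t'$, and suppose that the highest digit in which their base $q$ expansions differ is the coefficient of $q^{r-1}$. The corresponding values of $a_r$ then differ by an integer between $1$ and $q-1$. By (9), the values of $u_r$ differ by at least $\delta\log(1/\delta)/(2q)$.

It follows that distinct points of $Z$ are at distance at least $\kappa_1/q$:

- If their control parts differ, they are at least $c$ apart.
- If they have the same control part and stage, they are the ends of one move, so they are at least $c$ apart.
- If they have the same control part and different stages, a reference variable $C_iu_r$ separates them.

Let $\phi\ge0$ be smooth and supported in the unit ball, with $\phi(0)=1$, and put
$$g(x)=\sum_{z\in Z}h_z\,\phi\bigl(3q(x-z)/\kappa_1\bigr).$$
The supports are disjoint. For small enough $\kappa_2$, both (a) and the bound $\|\nabla^2g\|\le\mu$ hold whenever $0\le h_z\le\kappa_2q^{-2}$.

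Give all ties the height $\kappa_2q^{-2}$. Let the heights of the visited points fall from this value to zero in equal steps. There are at most $\kappa_3q^\nu$ moves, each of length at most $1/\delta$. Hence (b) and (c) hold for
$$\gamma=\frac{\delta^2\kappa_2}{\kappa_3}\,q^{-\nu-2}.$$
The chosen stages contain at least $q^\nu$ iterations, so (8) gives $N_\gamma(\mu/2)\ge q^\nu$. Since $q$ can be arbitrarily large, (ii) follows. ∎

Combining Corollary 4.2 with Theorem 5.2 gives an exact criterion when contraction and expansion use the same factor.

**Corollary 5.5.** *Let $\theta=\delta$ and $c\le\delta^2$. For the standard LAM, the following are equivalent:*

*(i) $\sup_{\gamma\in(0,1]}N_\gamma(\epsilon)<\infty$ for every $\epsilon>0$, every strongly convex function with Lipschitz gradient in any dimension, and all initial data;*

*(ii) $\log c/\log\delta$ is rational.*

## 6. Conclusions

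The new extrapolation rule of [4] has a worst case advantage over the standard one. On strongly convex problems, it needs neither sufficient decrease nor any arithmetic relation among its parameters. The standard rule, under Assumption 5.1, can use almost all of the factor $1/\gamma$ allowed by the known bound.

These results concern the dependence on $\gamma$ in a fixed dimension. The constants in Section 3 grow at least exponentially with $n$, the bound in Section 4 is not explicit, and we have not tried to minimize the dimension in Section 5.

Two questions remain open. The first is the behavior of the standard LAM for incommensurable parameters outside Assumption 5.1. The second is whether Corollary 4.2 holds for all parameters when $f$ is analytic, since our counterexample uses compactly supported perturbations.
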